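\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\Res}{\mathop{\mathrm{Res}}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\begin{document}

\title{A One-Third Rule for Derivatives in Functional Principal Component Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Derivatives of a curve are often added to a functional linear model as further predictors, each represented by its own principal components. Since they are linear functions of the curve, it is not clear that they can help when the model based on the curve alone is correct. We answer this question for Gaussian curves with Mat\'ern covariance of smoothness $R-1/2$, where $R$ is an integer, and more generally for continuous autoregressions of order $R$ with real roots. Suppose the derivatives up to order $J$ are included. If $J<R/3$, the prediction error saturates at $n^{-(4R+1)/(4R+2)+o(1)}$, as it does without derivatives. If $J\ge R/3$, saturation disappears, and the group SCAD estimator tuned by generalized cross-validation attains the minimax rate over Sobolev classes of all integer orders. For a generic smooth slope it then retains a derivative with probability tending to one, and improves by a power of $n$ on the oracle estimator that uses only the true predictor.\\
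\textit{Keywords:} Boundary conditions, functional linear regression, generalized cross-validation, group SCAD, minimax rate, saturation.

\section{Introduction}
A curve, unlike a vector of covariates, can be differentiated, and in spectroscopy it is routine to regress on derivatives. \cite{lian13} proposed a method for regression on several functional predictors that reduces each of them to its leading principal component scores and applies the SCAD penalty of \cite{fan01} to the groups of scores. In his application the predictors are one spectrum and its first three derivatives, and the method retains the first and second derivatives.

This raises a question. Suppose that the data follow the simple model
\begin{equation}\label{eqn:model}
Y_i=a+\int_0^1\beta(t)X_i(t)\,dt+\epsilon_i,\quad 1\le i\le n,
\end{equation}
with a smooth slope $\beta$. The derivatives then contain no new information and are not needed to specify the model. Can including them nevertheless improve the rate of convergence, and if so, how many are needed?

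Earlier work on derivatives in the linear model has other aims. \cite{mas09} fit a model in $X$ and $X'$ by double penalization, with a bound on the prediction error that is slower than $n^{-1/2}$. \cite{hooker20} integrate by parts to test which derivative gives a correctly specified model. They suggest that endpoint terms may reduce smoothing bias, and they leave aside, as much harder to analyze, the use of a different eigenbasis for each derivative. The theory for several predictors \citep{lian13,kong16} does use separate eigenbases, but it assumes a lower bound on the smallest eigenvalue of the joint covariance matrix of the scores. We show that this assumption fails here.

For one predictor, principal component methods are optimal when smoothness is measured in the eigenbasis of the covariance \citep{cai06,hall07,brunel16}. That basis may represent a smooth slope poorly, which is a motivation for spline and reproducing kernel methods \citep{crambes09,cai12}; see \cite{mostafaiy26} for several predictors. These methods attain optimal rates over a smoothness class that is supplied through the penalty. For kernel approximation, the way boundary conditions cause saturation is studied by \cite{karvonen25}. It is also known from Fourier extension that the union of two bases with different boundary conditions can approximate far better than either, despite severe ill-conditioning \citep{huybrechs10,adcock19}. Our approach is motivated by this last idea. Here, however, the bases are dictated by the process and estimated from the sample.

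In this article we find a sharp threshold for curves whose spectral density decays like $\omega^{-2R}$ and has the form in (c1) below. Derivatives of order less than $R/3$ do not change the exponent at which principal component regression saturates. Once the order $R/3$ is reached there is no saturation at all. Lian's estimator is then minimax over every Sobolev class of integer order, although it uses no roughness penalty and is not told the smoothness of the slope. To our knowledge this is the first proof that derivative predictors improve the convergence rate in a correctly specified linear model. The proof requires control of the pooled estimated components, which we obtain for any $o(n)$ number of them without a joint eigenvalue condition.

Section 2.1 describes the estimator, and Section 2.2 states the results and explains the factor three. Section 3 discusses limitations. The proofs are in the Appendix.

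\section{Methodology and Theoretical Properties}
\subsection{Estimation with Derivative Predictors}
Let $(X_i,Y_i)$ be independent observations from (\ref{eqn:model}), and take $X,X',\ldots,X^{(J)}$ as predictors. Denote by $\Gamma_j$ the covariance operator of $X^{(j)}$ on $L^2=L^2[0,1]$, with eigenvalues $\lambda_{j1}\ge\lambda_{j2}\ge\cdots$ and orthonormal eigenfunctions $\phi_{jk}$. The sample versions are $\hat\Gamma_j$, $\hat\lambda_{jk}$ and $\hat\phi_{jk}$. For a truncation point $K$, let $\hat Z_j$ be the $n\times K$ matrix of scores $\int(X_i^{(j)}-\bar X^{(j)})\hat\phi_{jk}$, and let $\hat Z=(\hat Z_0,\ldots,\hat Z_J)$. Writing $|\cdot|$ for the Euclidean norm, the criterion of \cite{lian13} is
\[
|\mathbf Y-\bar Y\mathbf 1-\hat Zb|^2+n\sum_{j=0}^Jp_\lambda(|b_j|),\qquad b=(b_0^T,\ldots,b_J^T)^T,
\]
where $p_\lambda$ is the SCAD penalty.

We embed this estimator in a larger family. For $\tau\in[0,\infty]^{J+1}$, let $\hat b(K,\tau)$ minimize
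\begin{equation}\label{eqn:ridge}
|\mathbf Y-\bar Y\mathbf 1-\hat Zb|^2+n\sum_{j=0}^J\tau_j|b_j|^2,
\end{equation}
where $\tau_j=\infty$ forces $b_j=0$. Let $H(K,\tau)$ be the hat matrix. A stationary point $\hat b$ of the SCAD criterion solves (\ref{eqn:ridge}) with $\tau_j=p'_\lambda(|\hat b_j|)/(2|\hat b_j|)$ on its nonzero groups and $\tau_j=\infty$ on the others. The family likewise contains the fixed points of local quadratic approximation, the group Lasso, and least squares on any subset of the predictors. As in \cite{lian13}, tuning is by generalized cross-validation,
\[
GCV(K,\tau)=\frac{|\{I-H(K,\tau)\}(\mathbf Y-\bar Y\mathbf 1)|^2}{n\{1-\tr H(K,\tau)/n\}^2}.
\]

Put $\hat\beta_j=\sum_{k\le K}\hat b_{jk}\hat\phi_{jk}$. Integration by parts shows that the individual coefficient functions are not identifiable, so we measure the error by
\[
\cE(K,\tau)=Var\Big\{\sum_{j=0}^J\int\hat\beta_jX_*^{(j)}-\int\beta X_*\;\Big|\;\mbox{data}\Big\},
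\]
where $X_*$ is a new curve. This is the excess mean squared prediction error, apart from a term of order $1/n$ due to the intercept.

\subsection{Convergence and Selection Properties}
Let $W^s$ be the $L^2$ Sobolev space of order $s$ on $[0,1]$, with no boundary conditions imposed. We work under the following conditions.
\begin{enumerate}
\item[(c1)] $X$ is a stationary Gaussian process with covariance function
\[
\gamma(t)=\frac1{2\pi}\int e^{i\omega t}\prod_{l=1}^R(\omega^2+\kappa_l^2)^{-1}d\omega,\qquad \kappa_1,\ldots,\kappa_R>0,
\]
and $0\le J\le R-1$.
\item[(c2)] The errors are $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the curves.
\item[(c3)] The largest truncation point considered, $K_n$, satisfies $n^{1/5}\le K_n=o(n)$.
\item[(c4)] $(\hat K,\hat\tau)$ minimizes $GCV$ over a subset of $\{1,\ldots,K_n\}\times[0,\infty]^{J+1}$, possibly depending on the data, that contains $(K,0)$ for every $K\le K_n$.
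\end{enumerate}
\begin{remark}
Equal $\kappa_l$ give the Mat\'ern covariance with smoothness $R-1/2$; a constant factor in $\gamma$ is immaterial. The paths have exactly $R-1$ continuous derivatives, so (c1) allows all derivatives that exist. For group SCAD, (c4) holds if the grid for $\lambda$ includes zero. The estimator does not use $\kappa_l$, $\sigma$ or the smoothness of $\beta$.
\end{remark}
Write $D=d/dt$ and $Q(z)=\prod_{l=1}^R(z-\kappa_l)$. We call $\beta\in W^{R+1}$ \emph{generic} if it violates at least one of the two equations
\begin{equation}\label{eqn:bc}
Q(D)\beta(0)=0,\qquad Q(-D)\beta(1)=0.
\end{equation}
For example, every nonzero constant is generic.

\begin{theorem}\label{thm:main}
Assume (c1)--(c4).

(a) (No saturation) Let $s\ge1$ be an integer. If $3J\ge R$, then uniformly over any ball of $W^s$ centered at zero,
\[
\cE(\hat K,\hat\tau)=O_p\big(n^{-(2s+2R)/(2s+2R+1)}\big).
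\]
This is the minimax rate over the ball. For $s\le R$ the bound holds for every $J$.

(b) (Saturation) If $3J<R$ and $\beta\in W^{R+1}$, then $\cE(\hat K,\hat\tau)=O_p(n^{-(4R+1)/(4R+2)})$. If $\beta$ is also generic, then however smooth it is, for every $\varepsilon>0$,
\[
P\Big\{\inf_{K\le K_n}\inf_\tau\cE(K,\tau)\ge n^{-(4R+1)/(4R+2)-\varepsilon}\Big\}\rightarrow1.
\]

(c) (Selection) If $3J\ge R$ and $\beta\in W^{R+1}$ is generic, then with probability tending to one $\hat\beta_j\ne0$ for some $j\ge R/3$.
\end{theorem}

The case $J=0$ of part (b) covers the oracle estimator, which knows that (\ref{eqn:model}) involves $X$ only, even with the best possible tuning. By part (a) it loses a power of $n$ on every generic slope when $R\ge2$. Part (c) therefore differs from the familiar tendency of GCV to overfit \citep{wang07}. Within the family (\ref{eqn:ridge}), any rule that consistently discarded the derivatives would have a slower rate.

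\textbf{An illustration.} Take the Mat\'ern covariance with smoothness $3/2$, so that $R=2$, and let $\beta\equiv1$. Regression on the principal components of $X$ has error $n^{-9/10+o_p(1)}$. After adding $X'$, the error is $O_p(n^{-1+\varepsilon})$ for every $\varepsilon>0$. The first derivative also suffices for $R=3$. For $R=4,5,6$ it leaves the exponent unchanged, while the first two derivatives remove saturation.

To see where the factor three comes from, note that $w=\Gamma_0\phi$ satisfies $D^iQ(D)w(0)=0$ for all $i<R$, whatever $\phi$ is. Since $\Gamma_j\phi=\pm w^{(2j)}$, an eigenfunction $\phi$ of $\Gamma_j$ is a multiple of $w^{(2j)}$. Integrating the score $\int\phi X^{(j)}$ by parts costs $j$ more derivatives, so in the interior this score acts on $X$ through a multiple of $w^{(3j)}$. If $3j<R$, that function still satisfies (\ref{eqn:bc}). The less evident half of the theorem is that, as soon as this first constraint is broken, all of the infinitely many higher order constraints are broken too.

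The redundancy that removes saturation also makes the design nearly singular. Let $\Lambda_K$ be the covariance matrix of the population scores $\int X^{(j)}\phi_{jk}$, $j\le J$, $k\le K$. The selection consistency theorem of \cite{lian13} assumes that its smallest eigenvalue $\rho_{\min}(\Lambda_K)$ decays at most polynomially. The next result shows that this fails, so that there is no conflict with part (c), and gives the property we use in its place.

\begin{proposition}\label{prop:1}
Assume (c1).

(a) If $J\ge1$, then $\rho_{\min}(\Lambda_K)=O(K^{-q})$ for every $q>0$.

(b) If $K=o(n)$, then $1/\rho_{\min}(\hat Z^T\hat Z/n)=O_p(n^{4R})$, and uniformly in $b$,
\[
n^{-1}|\hat Zb|^2=\{1+o_p(1)\}\,Var\Big\{\sum_{j,k}b_{jk}\int\hat\phi_{jk}X_*^{(j)}\;\Big|\;\mbox{data}\Big\}.
\]
\end{proposition}

\section{Concluding Remarks}
We have shown that derivative predictors can improve principal component regression in a model that does not involve them. They supply eigenfunctions with different boundary behavior, and for the processes in (c1) this removes saturation exactly when $J\ge R/3$. The selection of a derivative is thus not in itself evidence that the response depends on that derivative rather than on the curve.

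The results are asymptotic and assume fully observed Gaussian curves. The gain is at most about $n^{1/(4R+2)}$, and we have not studied its size in finite samples. Part (b) determines the exponent but leaves a factor $n^{o(1)}$ open. Mat\'ern processes with noninteger $R$ are not covered, because their covariance operators do not invert a differential operator.

Some restriction on the roots is needed in our argument. That the $\kappa_l$ are real, rather than complex conjugates with positive real parts, matters only in Lemma \ref{lem:alg}. For the spectral density $(1+\omega^6)^{-1}$ and $J=1$ that lemma is false, as $p(z)=z(1-z^6)^2$ shows. It would be interesting to describe all such exceptional spectra.

\section*{Appendix}
We first fix notation. The letters $c,C$ denote positive constants, and ``w.h.p.'' means with probability tending to one. Put $r_j=R-j\ge1$ and $L(z)=Q(z)Q(-z)=\prod_l(\kappa_l^2-z^2)$. The norm of $W^m$ is $\|\cdot\|_m$, so that $\|\cdot\|_0$ is the $L^2$ norm, and $W_0^m$ is the closure of $C_c^\infty=C_c^\infty(0,1)$ in $W^m$.

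Let $\cH$ be the reproducing kernel Hilbert space of $\gamma$ on $[0,1]$. By (c1) it is $W^R$ with an equivalent norm. Its inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$; the latter also denotes operator norms. Define $A_j:\cH\to L^2$ by $A_jh=h^{(j)}$ and put $T_j=A_j^*A_j$. Then $\Gamma_j=A_jA_j^*$, and $\psi_{jk}=\lambda_{jk}^{-1/2}A_j^*\phi_{jk}$, $k\ge1$, are orthonormal eigenfunctions of $T_j$. Since $A_j$ maps $\cH$ onto $W^{r_j}$ with a finite dimensional kernel, the singular values of the Sobolev embedding give $\lambda_{jk}\asymp k^{-2r_j}$.

We use the classical reduction of a rational spectrum to a boundary value problem \citep{youla57}. We have $A_j^*\phi=(-D)^jw$, where $w=\gamma*(\phi1_{[0,1]})\in W^{2R}(\mathbb R)$ solves $L(D)w=\phi1_{[0,1]}$. As $w$ decays at $-\infty$, it solves $Q(D)w=0$ on $t\le0$. Hence
\begin{equation}\label{eqn:ode}
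L(D)A_j^*\phi=(-D)^j\phi\ \mbox{ on }(0,1),\qquad D^iQ(D)A_j^*\phi(0)=0\quad(0\le i<R-j).
\end{equation}
The convolution formula also gives
\begin{equation}\label{eqn:local}
T_jL(D)u=(-1)^jD^{2j}u,\qquad\langle u,h\rangle=\int hL(D)u\qquad(u\in C_c^\infty,\ h\in\cH).
\end{equation}
Further, for $u\in W^{2R}$,
\begin{equation}\label{eqn:green}
\Gamma_0L(D)u=u\quad\mbox{if }D^iQ(D)u(0)=D^iQ(-D)u(1)=0\mbox{ for all }i<R,
\end{equation}
because such a $u$ extends by decaying solutions of $L(D)u=0$ to an element of $W^{2R}(\mathbb R)$. By the equation for $w$, $T_j$ is bounded from $W^m$ to $W^{m+2r_j}$ for $m\ge R$. Iterating the eigenvalue equation yields
\begin{equation}\label{eqn:psi}
\|\psi_{jk}\|_{R+m}\le C_mk^m\quad\mbox{if $m$ is a multiple of }2r_j.
\end{equation}

The first two lemmas are deterministic. For a formal Laurent series at infinity, $\Res$ denotes the coefficient of $z^{-1}$, and $[\cdot]_-$ denotes the part with negative powers.

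\begin{lemma}\label{lem:alg}
Let $3J\ge R$. If a real polynomial $p$ satisfies
\[
\Res\{p(z)z^{j(2k-1)+i}L(z)^{-k}\}=0\qquad(0\le j\le J,\ k\ge1,\ 0\le i<R),
\]
then $\deg p<R$.
\end{lemma}
\textit{Proof.} Write $p=\sum_{l\ge0}p_lL^l$ with $\deg p_l<2R$. The equations with $k=1$ say that $\Res(p_0z^m/L)=0$ for $0\le m<R+J$. This forces $\deg p_0<R-J$, for otherwise $m=2R-1-\deg p_0$ gives a nonzero value. It follows that $p_0z^{j(2k-1)+i}L^{-k}$ has degree at most $-2-2(R-J)(k-1)$, so $p_0$ contributes to none of the equations.

Suppose that $l\ge1$ is the smallest positive index with $p_l\ne0$, and put $d=2l+1$. The equations with $k=l+1$ give
\[
\Res(p_lz^m/L)=0\quad\mbox{for }m\in I_0\cup\cdots\cup I_J,\qquad I_j=\{jd,\ldots,jd+R-1\}.
\]
This union contains at least $R$ integers of each parity. Indeed, $I_0$ and $I_J$ are disjoint because $Jd\ge3J\ge R$. If $R$ is even or $J$ is odd, they already contain $R$ of each parity. If $R$ is odd and $J$ is even, they contain $R+1$ even and $R-1$ odd integers, and $\max\{R,(J-1)d\}$ is an odd element of $I_{J-1}$ lying between them.

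Write $p_l(z)=p^+(z^2)+zp^-(z^2)$ and $L(z)=L_*(z^2)$. Then $\Res(p_lz^m/L)$ equals $F^+(\nu)$ for $m=2\nu+1$ and $F^-(\nu)$ for $m=2\nu$, where
\[
F^\pm(\nu)=\Res\{x^\nu p^\pm(x)/L_*(x)\}.
\]
By the residue theorem $F^\pm(\nu)=\sum\pi_\kappa(\nu)\kappa^{2\nu}$, where the sum is over the distinct $\kappa_l$ and $\pi_\kappa$ is a real polynomial of degree less than the multiplicity of $\kappa$. By Rolle's theorem, such a function either vanishes identically or has at most $R-1$ real zeros \citep[Part V, Problem 75]{polya76}. Thus $F^\pm\equiv0$. Since $\deg p^\pm<R$, all Laurent coefficients of $p^\pm/L_*$ vanish, and $p_l=0$. This contradiction shows that $p=p_0$. $\Box$

\begin{lemma}\label{lem:sum}
Let $3J\ge R$ and $\beta\in C^\infty[0,1]$. Then $A_0^*\beta\in\sum_{j=0}^JT_j^q\cH$ for every integer $q\ge1$.
\end{lemma}
\textit{Proof.} To a smooth $h$ associate the formal series $\tilde h=\sum_{m\ge0}h^{(m)}(0)z^{-m-1}$. For a polynomial $P$, the series of $P(D)h$ is $[P\tilde h]_-$, and $P(D)h(0)=\Res(P\tilde h)$. We call $h$ flat at a point if it vanishes there with all its derivatives.

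Let $\phi$ be smooth and $y=Q(D)A_0^*\phi$. By (\ref{eqn:ode}), $\tilde y=O(z^{-R-1})$ and $Q(-D)y=\phi$, so $\tilde y=\tilde\phi/Q(-z)$. Since $Q(D)A_j^*\phi=(-D)^jy$, taking $\phi=h^{(j)}$ gives
\begin{equation}\label{eqn:jet}
\widetilde{T_jh}=\frac{B}{Q}+\frac{(-z)^j[z^j\tilde h]_-}{L}
\end{equation}
for a polynomial $B$ of degree less than $R$. The last term is $O(z^{-R-1})$, so $B$ is in linear bijection with the derivatives of $T_jh$ of orders $0,\ldots,R-1$ at $0$. In particular, if these vanish and $h$ is flat at $0$, then so is $T_jh$. The same holds at $1$, since $T_j$ commutes with the reflection $t\mapsto1-t$.

We claim that for fixed $j$ and $m$ the numbers
\begin{equation}\label{eqn:data}
D^iT_j^lu(t),\qquad0\le i<R,\quad1\le l\le m,\quad t\in\{0,1\},
\end{equation}
can be prescribed arbitrarily by choosing $u\in C_c^\infty$. The $2R$ functionals $h\mapsto h^{(i)}(t)$ are linearly independent on $\cH$. Their representers are derivatives of $\gamma(\cdot-t)$, and so solve $L(D)e=0$ on $(0,1)$. If the claim were false, then after decreasing $m$ if necessary there would be solutions $e_1,\ldots,e_m$ with $e_m\ne0$ and $\sum_l\langle u,T_j^le_l\rangle=0$ for all $u\in C_c^\infty$. By (\ref{eqn:local}), $L(D)\sum_lT_j^le_l=0$. Apply $L(D)^{m-1}$ and use $L(D)^lT_j^l=\pm D^{2jl}$, which follows from (\ref{eqn:ode}). Only the last term survives, and $D^{2jm}e_m=0$. Since $L(D)e_m=0$ and $L(0)\ne0$, we get $e_m=0$. This proves the claim.

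Given $k\ge0$ and $B$, take $m=q+k$. Choose $u$ so that all the numbers (\ref{eqn:data}) vanish except those with $l=q$ and $t=0$, which correspond to $B$. Then $T_j^{q+k}u$ is flat at $1$, and $T_j^qu$ has series $B/Q$. Now $[z^jB/Q]_-=B_1/Q$, where $B_1$ is the remainder of $z^jB$ modulo $Q$. The map $B\mapsto B_1$ is bijective because $Q(0)\neq0$. For $k\ge1$, induction in (\ref{eqn:jet}) shows that $T_j^{q+k}u$ has series $\pm z^{j(2k-1)}B_1/(QL^k)$.

Let $\mathcal V$ be the space of smooth elements of $\sum_jT_j^q\cH$ that are flat at $1$. We have shown that it contains functions with each of the series
\[
z^i/Q,\qquad z^{j(2k-1)+i}/(QL^k)\qquad(0\le i<R,\ 0\le j\le J,\ k\ge1).
\]
Suppose that $P(D)h(0)=0$ for all $h\in\mathcal V$. The first family gives $P=Qp$ for a polynomial $p$, and the second gives $\deg p<R$ by Lemma \ref{lem:alg}. Hence $P(D)g(0)=0$ for $g=A_0^*\beta$, by (\ref{eqn:ode}). By finite dimensional duality, some $h_0\in\mathcal V$ has the same derivatives of order less than $2Rq$ at $0$ as $g$. Reflection gives an $h_1\in\sum_jT_j^q\cH$ that is smooth, is flat at $0$ and matches $g$ in the same way at $1$. The remainder $u=g-h_0-h_1$ equals $T_0^qL(D)^qu$ by (\ref{eqn:green}). $\Box$\\

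We now turn to the sample. An orthogonal transformation converts the centered data into $n-1$ independent observations with zero mean. We make this reduction and rename $n-1$ as $n$. Apart from rescaling $\tau$ and $GCV$, the only effect is that $\tr H/n$ becomes $\tr H/(n+1)$ in $GCV$.

On $\mathcal D=\sum_jA_j^*L^2\subset\cH$ define the linear map
\[
\Xi\Big(\sum_jA_j^*f_j\Big)=n^{-1/2}\Big(\sum_j\int f_jX_i^{(j)}\Big)_{i\le n}\in\mathbb R^n.
\]
It is well defined, because a functional $x\mapsto\sum_j\int f_jx^{(j)}$ that vanishes on $W^R$ also vanishes on $C^{R-1}[0,1]$. The coordinates of $\sqrt n\,\Xi$ are independent centered Gaussian processes with covariance $\langle\cdot,\cdot\rangle$. We use two standard facts \citep{gordon85,vershynin18}.
\begin{enumerate}
\item[(G1)] On a deterministic subspace of $\mathcal D$ of dimension $o(n)$, we have $|\Xi h|=\{1+o_p(1)\}\|h\|$ uniformly.
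\item[(G2)] If $G$ is an array of independent standard normal variables with $d$ rows and $\Delta$ is a deterministic Hilbert--Schmidt operator, then $E\|G\Delta\|\le\sqrt d\|\Delta\|+\|\Delta\|_{HS}$.
\end{enumerate}
Put $S_j=\Xi A_j^*$, so that $\hat\Gamma_j=S_j^*S_j$. Let $\Pi_{j,M}$ be the projection of $L^2$ onto the closed span of $\{\phi_{jk}:k>M\}$, and let $S_{j,M}=S_j\Pi_{j,M}$. For $M\le n$ and $K=o(n)$, (G1), (G2) and the min-max principle give
\begin{equation}\label{eqn:eig}
\|S_{j,M}\|=O_p(M^{-r_j}),\qquad\hat\lambda_{j,K+1}=O_p(K^{-2r_j}),\qquad\hat\lambda_{jK}\ge\lambda_{jK}/2\ \mbox{ w.h.p.}
\end{equation}
Also $\|\hat\Gamma_j-\Gamma_j\|=O_p(n^{-1/2})$.

For $b\in\mathbb R^{(J+1)K}$ write
\[
\beta_j^b=\sum_{k\le K}b_{jk}\hat\phi_{jk},\qquad h_b=\sum_jA_j^*\beta_j^b,\qquad h_b^M=\sum_jA_j^*\Pi_{j,M}\beta_j^b.
\]
With $g=A_0^*\beta$ we have $\Xi h_b=n^{-1/2}\hat Zb$ and $\cE=\|h_{\hat b}-g\|^2$. Let $U_j$ be the column space of $\hat Z_j$, which is the leading $K$-dimensional eigenspace of $S_jS_j^*$. Then $\beta_j^b=S_j^*v_j$ for a unique $v_j\in U_j$, and we set
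\[
N_M(b)=\sqrt{M/n}\sum_jM^{-2r_j}|v_j|.
\]
The next lemma says that, although the components of different derivatives can nearly cancel each other, their estimation errors cannot.

\begin{lemma}\label{lem:noise}
Let $K\ge1$ and $M$ be deterministic, with $M/K\to\infty$ and $M=o(n)$. Then
\[
\|h_b^M\|+|\Xi h_b^M|\le O_p(1)N_M(b),\qquad N_M(b)\le O_p(1)\|h_b-g\|.
\]
The $O_p(1)$ factors do not depend on $b$, and are bounded in probability uniformly over deterministic $g\in\mathcal D$.
\end{lemma}
\textit{Proof.} Fix $j$ and let $P_j$ be the projection of $\mathbb R^n$ onto the span of $\{\Xi\psi_{jk}:k\le M\}$. It is independent of $S_{j,M}$, so (G2) gives $\|S_{j,M}^*P_j\|=O_p(\sqrt{M/n}\,M^{-r_j})$. Let $\delta$ be the largest value of $|(I-P_j)v|$ over unit vectors $v\in U_j$. For all $v\in U_j$,
\begin{equation}\label{eqn:tail}
\|S_{j,M}^*v\|_0\le(\|S_{j,M}^*P_j\|+\delta\|S_{j,M}\|)|v|.
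\end{equation}
A unit vector $v\in U_j$ equals $S_jS_j^*v'$ with $v'\in U_j$ and $|v'|\le1/\hat\lambda_{jK}$, and then $(I-P_j)v=(I-P_j)S_{j,M}S_{j,M}^*v'$. By (\ref{eqn:eig}) and (\ref{eqn:tail}), $\delta\le O_p\{(K/M)^{2r_j}\}(\sqrt{M/n}+\delta)$, so that
\begin{equation}\label{eqn:angle}
\delta=o_p(\sqrt{M/n}).
\end{equation}
Now (\ref{eqn:tail}) gives $\|\Pi_{j,M}\beta_j^b\|_0\le O_p(\sqrt{M/n}\,M^{-r_j})|v_j|$. Both $A_j^*\Pi_{j,M}$ and $S_{j,M}$ have norm $O_p(M^{-r_j})$, and the first inequality follows.

For the second we test against oscillating functions. Let $E_M$ be the span of $\{\psi_{jk}:j\le J,k\le M\}$ and let $V=\Xi E_M$. Fix a nonzero $\eta\in C_c^\infty$ and put $\omega=C_0M$, where the integer $C_0$ is chosen below. Consider the $\omega$-dimensional space of functions
\[
f=L(D)u,\qquad u(t)=\sum_{m=0}^{\omega-1}\alpha_m\eta(\omega t-m).
\]
For large $\omega$ we have $\|f\|^2\asymp\omega^{6R-1}|\alpha|^2$. By (\ref{eqn:local}), for $\theta\in\mathbb R^{J+1}$,
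\[
\sum_j\theta_j\omega^{2r_j}T_jf=\omega^{2R}\sum_m\alpha_m\eta_\theta(\omega t-m),\qquad\eta_\theta=\sum_j(-1)^j\theta_j\eta^{(2j)}.
\]
The derivatives of $\eta$ are linearly independent, because it has compact support. Therefore
\begin{equation}\label{eqn:bump}
c|\theta|^2\|f\|^2\le\Big\|\sum_j\theta_j\omega^{2r_j}T_jf\Big\|^2\le C|\theta|^2\|f\|^2,
\end{equation}
with constants not depending on $C_0$. Let $\mathcal F$ be the subspace of those $f$ for which $f\perp g$ and $T_jf\perp E_M$ for all $j$. Its dimension $d$ is at least $\omega-(J+1)^2M-1$. Take an orthonormal basis $f_1,\ldots,f_d$ and define
\[
\Theta x=\Big(\sum_j\omega^{2r_j}x_j^T\,\Xi T_jf_m\Big)_{m\le d},\qquad x=(x_0,\ldots,x_J)\in(\mathbb R^n)^{J+1}.
\]
By orthogonality $\Theta$ is independent of $V$. By (\ref{eqn:bump}) and (G1) applied to each $T_j\mathcal F$, we have $\|\Theta\|=O_p(1)$.

For a fixed unit vector $x$, apply (\ref{eqn:bump}) to each of the $n$ observations. This shows that $\Theta x$ is centered Gaussian with covariance between $cI/n$ and $CI/n$. Hence $c_1\sqrt{d/n}\le|\Theta x|\le C_1\sqrt{d/n}$ except with probability $2e^{-cd}$. Given $V$, the unit sphere of $V^{J+1}$ has a $c_1/(4C_1)$-net with at most $e^{CM}$ points. For $C_0$ large enough, a union bound and the usual approximation by the net show that w.h.p.
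\[
|\Theta x|\ge(c_1/2)\sqrt{d/n}\,|x|\quad\mbox{for all }x\in V^{J+1}.
\]
Take $x_j=\omega^{-2r_j}v_j$. By (\ref{eqn:angle}), $x$ is within $o_p(\sqrt{M/n})|x|$ of $V^{J+1}$. So w.h.p. $|\Theta x|\ge cN_M(b)$ for all $b$. Finally,
\[
\langle h_b-g,f_m\rangle=\sum_j\langle A_j^*S_j^*v_j,f_m\rangle=\sum_jv_j^T\,\Xi T_jf_m=(\Theta x)_m,
\]
and Bessel's inequality gives $\|h_b-g\|\ge|\Theta x|$. $\Box$

\begin{lemma}\label{lem:iso}
Let $K=o(n)$. With the same uniformity as in Lemma \ref{lem:noise},
\[
|\Xi(h_b-g)|=\{1+o_p(1)\}\|h_b-g\|,\qquad|b|\le O_p(n^{2R})\|h_b-g\|.
\]
\end{lemma}
\textit{Proof.} Choose $M$ and $M'$ so that $K/M$, $M/M'$ and $M'/n$ tend to zero. Since $r_j\ge1$, we have $N_{M'}(b)\le(M/M')^{3/2}N_M(b)$. The first inequality of Lemma \ref{lem:noise} at $M'$ and the second at $M$ give
\[
\|h_b^{M'}\|+|\Xi h_b^{M'}|\le o_p(1)\|h_b-g\|.
\]
The function $h_b-h_b^{M'}-g$ lies in the deterministic space $E_{M'}+\mathbb Rg$, so (G1) proves the first assertion. The second follows from $|b_j|=\|S_j^*v_j\|_0\le O_p(1)|v_j|$ and $N_M(b)\ge n^{-2R}\sum_j|v_j|$. $\Box$\\

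Padding $b$ with zeros shows that Lemma \ref{lem:iso} at $K_n$ covers all $K\le K_n$ simultaneously. For $h\in\mathcal D$, let $d_K(h)$ be the distance from $\Xi h$ to the column space of $\hat Z$. This is a seminorm in $h$.

\begin{lemma}\label{lem:bias}
(a) Let $s\ge1$ be an integer, with $3J\ge R$ or $s\le R$, and let $K=\lfloor n^{1/(2s+2R+1)}\rfloor$. Then $\sup_{\|\beta\|_s\le1}d_K(A_0^*\beta)=O_p(K^{-s-R})$.

(b) For any $J$ and $K=\lfloor n^{1/(4R+2)}\rfloor$, we have $\sup_{\|\beta\|_{R+1}\le1}d_K(A_0^*\beta)=O_p(K^{-2R-1/2})$.
\end{lemma}
\textit{Proof.} Let $\hat\Pi_j$ project onto the orthogonal complement of $\hat\phi_{j1},\ldots,\hat\phi_{jK}$. By (\ref{eqn:eig}),
\begin{equation}\label{eqn:dist}
d_K(A_j^*\phi)\le|S_j\hat\Pi_j\phi|\le O_p(K^{-r_j})\|\hat\Pi_j\phi\|_0.
\end{equation}
Put $e_j(\theta)=\|\hat\Pi_j\Gamma_j^\theta\|$. Replacing one factor $\Gamma_j$ by $\hat\Gamma_j$ gives $e_j(\theta)\le\hat\lambda_{j,K+1}e_j(\theta-1)+O_p(n^{-1/2})$ for $\theta\ge1$. Jensen's inequality gives $e_j(\theta)\le e_j(\theta')^{\theta/\theta'}$ for $\theta\le\theta'$. Hence
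\begin{equation}\label{eqn:source}
e_j(\theta)=O_p(K^{-2r_j\theta}+n^{-1/2})\quad\mbox{for all }\theta\ge0,\mbox{ provided }K^{4R}\le n.
\end{equation}
We also use the fact that, for integers $0<s<m$, Hilbert space interpolation with parameter $s/m$ gives $W^s$ between $L^2$ and $W^m$, and gives $W_0^s$ between $L^2$ and $W_0^m$ \citep[Chapter 1, Theorems 9.6 and 11.6]{lions72}.

Suppose first that $s\le R$. For a unit vector $\phi$ in the range of $\hat\Pi_0$, (G1) and (\ref{eqn:eig}) give w.h.p.
\[
\|\Gamma_0^{1/2}\phi\|_0=\|A_0^*\phi\|\le2|S_0\phi-S_{0,K}\phi|+\lambda_{0,K+1}^{1/2}=O_p(K^{-R}),
\]
uniformly in $\phi$. Thus $e_0\{s/(2R)\}\le e_0(1/2)^{s/R}=O_p(K^{-s})$. Since $\Gamma_0^{1/2}L^2=W^R$, interpolation gives $W^s=\Gamma_0^{s/(2R)}L^2$ with equivalent norms, and (\ref{eqn:dist}) proves (a) in this case.

Now let $s>R$, so that $K^{4R}\le n$. Write $\beta=\beta^\circ+\pi$, where $\pi$ is the polynomial of degree less than $2s$ that matches the derivatives of $\beta$ of order less than $s$ at both endpoints. This splitting is bounded on $W^s$, and $\beta^\circ\in W_0^s$. By (\ref{eqn:green}), $W_0^{2Rq}$ embeds boundedly in $\Gamma_0^qL^2$ for all integers $q$. So $W_0^s$ embeds boundedly in $\Gamma_0^{s/(2R)}L^2$, and (\ref{eqn:dist}) and (\ref{eqn:source}) give $d_K(A_0^*\beta^\circ)=O_p(K^{-s-R})$. Since $\pi$ ranges over a bounded subset of a finite dimensional space, it is enough to treat a fixed $\pi$. By Lemma \ref{lem:sum} there are $u_j\in\cH$ with
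\[
A_0^*\pi=\sum_jT_j^{s+R+1}u_j=\sum_jA_j^*\Gamma_j^{s+R}A_ju_j.
\]
As $n^{-1/2}\le K^{-s-R}$, (\ref{eqn:dist}) and (\ref{eqn:source}) complete the proof of (a).

For (b), use the same splitting with $s=R+1$. The term $\beta^\circ$ contributes $O_p(K^{-2R-1})$. Let $\chi$ be smooth, equal to one near $0$ and zero on $[1/2,\infty)$. Solving triangular systems, we find $p_0,p_1$ in the span of $t^R,\ldots,t^{2R-1}$, not depending on $K$, such that with
\[
\pi_K(t)=p_0(t)\chi(Kt)+p_1(1-t)\chi(K(1-t))
\]
the function $\pi-\pi_K$ satisfies the boundary conditions in (\ref{eqn:green}). By scaling, $\|\pi_K\|_0=O(K^{-R-1/2})$ and $\|\pi_K\|_{2R}=O(K^{R-1/2})$. Hence
\[
\|\hat\Pi_0\pi\|_0\le\|\pi_K\|_0+e_0(1)\|L(D)(\pi-\pi_K)\|_0=O_p(K^{-R-1/2}),
\]
and (\ref{eqn:dist}) gives (b). $\Box$\\

The last lemma follows the usual analysis of GCV \citep{li86}, made uniform over the weights. Put $\mu=\Xi g$, $e=n^{-1/2}(\epsilon_1,\ldots,\epsilon_n)^T$, $y=\mu+e$ and
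\[
\cR(H)=|(I-H)\mu|^2+\sigma^2\tr(H^2)/n.
\]

\begin{lemma}\label{lem:gcv}
W.h.p., for all $K\le K_n$ and all $\tau$, both $\cE(K,\tau)$ and $GCV(K,\tau)-|e|^2$ lie between $\cR(H)/2-Cn^{-1}\log n$ and $2\cR(H)+Cn^{-1}\log n$, where $H=H(K,\tau)$. This holds uniformly over bounded sets of $\beta$ in $L^2$.
\end{lemma}
\textit{Proof.} Let $Z=n^{-1/2}\hat Z$, with blocks $Z_j$. By Lemma \ref{lem:iso} with $g=0$, w.h.p. the singular values of $Z$ lie in $[n^{-2R-1},n]$ for every $K\le K_n$. We condition on curves for which this holds and $|\mu|\le n$. For positive finite weights,
\begin{equation}\label{eqn:hat}
H=Z\{Z^TZ+\mathrm{diag}(\tau_jI_K)\}^{-1}Z^T=I-\Big(I+\sum_j\tau_j^{-1}Z_jZ_j^T\Big)^{-1},
\end{equation}
and the other weights are obtained by continuity. The first expression bounds the derivative of $H$ in $\tau_j$ by $n^C$, and the second bounds its derivative in $1/\tau_j$ by $n^2$. So $H$ is $n^C$-Lipschitz in the variables $\tau_j/(1+\tau_j)\in[0,1]$. The family of all hat matrices therefore has an $n^{-5}$-net in operator norm with at most $n^C$ elements.

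For fixed $H$, which satisfies $0\le H\le I$, we have
\begin{eqnarray*}
|Hy-\mu|^2&=&|(I-H)\mu|^2-2e^TH(I-H)\mu+e^TH^2e,\\
|y-Hy|^2-|e|^2&=&|(I-H)\mu|^2+2e^T(I-H)^2\mu-e^T(2H-H^2)e.
\end{eqnarray*}
The means are $\cR$ and $\cR-2\sigma^2t$, where $t=\tr H/n$. The linear terms have variance at most $4\sigma^2\cR/n$. The matrices in the quadratic terms have operator norm at most $1$ and squared Hilbert--Schmidt norm at most $4\tr(H^2)$. By the tail bounds for Gaussian linear and quadratic forms, both expressions are within $C(\sqrt{\cR x/n}+x/n)$ of their means, except with probability $Ce^{-x}$. Take $x$ to be a large multiple of $\log n$ and use the net. W.h.p. both deviations are at most $\cR/4+Cn^{-1}\log n$ for all $(K,\tau)$.

Since $Hy-\mu=\Xi(h_{\hat b}-g)$, Lemma \ref{lem:iso} gives the assertion for $\cE$. For $GCV$, note that $H$ has rank at most $(J+1)K_n=o(n)$. Thus, uniformly, $t=o(1)$, and $t^2=o(1)\cR$ by the Cauchy--Schwarz inequality. Moreover
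\[
GCV=|y-Hy|^2\{1+2t+O(t^2+n^{-2})\},\qquad|e|^2=\sigma^2+O_p(n^{-1/2}).
\]
On multiplying out, the terms $2t|e|^2$ and $-2\sigma^2t$ cancel up to $O_p(t^2+n^{-1})$, and the assertion follows. $\Box$\\

\textbf{Proof of Theorem \ref{thm:main}.} We begin with the upper bounds. By (c4) and Lemma \ref{lem:gcv}, w.h.p.
\[
\cE(\hat K,\hat\tau)\le C\min_{K\le K_n}\{d_K(g)^2+K/n\}+Cn^{-1}\log n.
\]
The values of $K$ in Lemma \ref{lem:bias} do not exceed $K_n$, by (c3). Substituting them gives the upper bounds in (a) and (b).

The minimax lower bound is a standard argument. Let $K=\lfloor n^{1/(2s+2R+1)}\rfloor$ and consider slopes $\beta(t)=\sum_{m=0}^{K-1}\alpha_m\eta(Kt-m)$. They satisfy $\|\beta\|_s\le CK^s\|\beta\|_0$ and
\[
\|\beta\|_0^2=\langle A_0^*\beta,\beta\rangle\le CK^R\|A_0^*\beta\|\,\|\beta\|_0.
\]
So the image of the Sobolev ball under $A_0^*$ contains a $K$-dimensional ball of radius $\delta=cK^{-s-R}$. That ball has $2^K$ points at mutual distances at least $\delta/2$. The Kullback--Leibler divergence between the samples generated by $g$ and $g'$ is $n\|g-g'\|^2/(2\sigma^2)\le Cc^2K$. For small $c$, Fano's inequality shows that every estimator has error at least $\delta^2/16$, with probability bounded away from zero, at one of these points.

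We next prove the lower bound in (b). By reflection we may assume $Q(D)\beta(0)\ne0$. Put $K_0=\lfloor n^{1/(4R+2)}\rfloor$, and consider first $K_0\le K\le K_n$. Suppose that $\tau_j\le\hat\lambda_{jK_0}$ for some $j$. By (\ref{eqn:hat}), $H$ dominates the hat matrix of the ridge regression on group $j$ alone. That matrix has at least $K_0$ eigenvalues no smaller than $1/2$, so $\tr(H^2)\ge K_0/4$. If there is no such $j$, then by (\ref{eqn:eig}) all the weights exceed $cK_0^{-2R}$. Since $|\mu|\to\|g\|>0$ in probability, (\ref{eqn:hat}) then gives w.h.p.
\[
|(I-H)\mu|\ge\frac{|\mu|}{1+\sum_j\hat\lambda_{j1}/\tau_j}\ge cK_0^{-2R}.
\]
In both cases $\cR(H)\ge cK_0/n$. By Lemma \ref{lem:gcv}, w.h.p. $\cE(K,\tau)\ge cn^{-(4R+1)/(4R+2)}$ for all these $K$ and all $\tau$.

For $K\le K_0$ it suffices to bound $\Delta=\|h_b-g\|$ from below uniformly over $b\in\mathbb R^{(J+1)K_0}$. Fix $0<\varepsilon<1/4$, and put $M=\lceil K_0n^\varepsilon\rceil$ and $\omega=Mn^\varepsilon$. Let $m>(4R+1)/\varepsilon$ be a common multiple of the $2r_j$. The function $h=h_b-h_b^M$ is a combination of the $\psi_{jk}$ with $k\le M$. Its coefficients $\lambda_{jk}^{1/2}\int\beta_j^b\phi_{jk}$ have absolute sum at most $C|b|$. Lemmas \ref{lem:noise} and \ref{lem:iso} and (\ref{eqn:psi}) give
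\begin{equation}\label{eqn:smooth}
\|h-g\|\le O_p(1)\Delta,\qquad\|h\|_{R+m}\le O_p(n^{2R}M^m)\Delta.
\end{equation}
Let $P=QL$. Because $3j<R$, that is $2j<R-j$, (\ref{eqn:ode}) gives
\[
P(D)\psi_{jk}(0)=(-1)^j\lambda_{jk}^{-1}D^{2j}Q(D)\psi_{jk}(0)=0.
\]
Hence $P(D)h(0)=0$. In contrast, $P(D)g=Q(D)\beta$ is continuous and nonzero at $0$. Choose $\zeta\in C_c^\infty$ with $\int\zeta=1$ and $\int t^i\zeta(t)\,dt=0$ for $1\le i\le m$, and put
\[
\ell(f)=\int_0^1\omega\zeta(\omega t)P(D)f(t)\,dt.
\]
Then $\ell(g)\to Q(D)\beta(0)$. Moving $L(D)$ onto the kernel gives $|\ell(f)|\le C\omega^{2R+1/2}\|f\|$. The derivative of $P(D)h$ of order $m-2R-1$ is bounded by $C\|h\|_{R+m}$. So Taylor's formula at $0$ and (\ref{eqn:smooth}) give
\[
|\ell(h)|\le C\omega^{2R+1-m}\|h\|_{R+m}\le O_p(n^{4R+1-\varepsilon m})\Delta=o_p(1)\Delta.
\]
For large $n$ it follows that
\[
|Q(D)\beta(0)|/2\le|\ell(g-h)|+|\ell(h)|\le O_p(\omega^{2R+1/2})\Delta.
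\]
Thus $\sup_b\Delta^{-2}=O_p(K_0^{4R+1}n^{2(4R+1)\varepsilon})$. As $\varepsilon$ is arbitrary, (b) is proved.

Finally, let $J_0$ be the largest integer less than $R/3$. A fit with $\hat\beta_j=0$ for all $j>J_0$ belongs to the family (\ref{eqn:ridge}) with $J_0$ in place of $J$. By (b), w.h.p. every such fit has error at least $n^{-(4R+1)/(4R+2)-\varepsilon}$. By (a) with $s=R+1$, the selected fit has error $O_p(n^{-(4R+2)/(4R+3)})$, which is of smaller order when $\varepsilon$ is small. This proves (c). $\Box$\\

\textbf{Proof of Proposition \ref{prop:1}.} Part (b) is Lemma \ref{lem:iso} with $g=0$. For (a), take a nonzero $u\in C_c^\infty$ and an integer $q\ge1$. By (\ref{eqn:local}), the nonzero function $h=D^{2q}u$ satisfies
\[
h=T_0^qL(D)^qh=(-1)^qT_1^qL(D)^qu.
\]
So $h=A_0^*f_0=A_1^*f_1$ with $f_j\in\Gamma_j^{q-1}L^2$. Let $b_0$ and $-b_1$ consist of the first $K$ coefficients of $f_0$ and $f_1$ in the bases $\{\phi_{0k}\}$ and $\{\phi_{1k}\}$, and let the other groups be zero. Then $|b|$ is bounded away from zero for large $K$, while
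\[
b^T\Lambda_Kb=\|A_0^*\Pi_{0,K}f_0-A_1^*\Pi_{1,K}f_1\|^2=O(K^{-4q+2}).
\]
Since $q$ is arbitrary, the result follows. $\Box$

\end{document}
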